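# Minimax Source Diversity for Offline Reinforcement Learning with Perturbed Data Sources and General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi et al. (2023) showed that tabular offline reinforcement learning (RL) from randomly perturbed copies of a target task needs about $\varepsilon^{-2}$ sources, regardless of the number of states. We determine the corresponding requirement under general function approximation. Let $D$ be the logarithm of the size of a model class, and let $C$ measure collective coverage. For a fixed horizon and up to logarithmic factors, the minimax sample complexity is $CD/\varepsilon^2$, while the minimax number of sources has three regimes. It is $\varepsilon^{-2}$ under all-policy coverage, $\varepsilon^{-2}+D/\varepsilon$ under single-policy coverage, and $CD/\varepsilon^2$ if source identities are hidden. The sources need not belong to the model class, and their behavior policies are unknown and may differ. The main tool is a rule that discards a sample when its source is too easy to predict. On the remaining data, source-level noise concentrates uniformly over a function class, with no class-size factor in the source term.

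## 1. Introduction

Offline RL data often come from many related environments, such as different patients, hospitals or customers. Shi et al. (2023) modeled these environments as independent random perturbations of a target Markov decision process (MDP). They identified two separate resources, the number of samples and the number of sources. In their tabular bounds, the size of the problem and the quality of coverage are paid for in samples. The number of sources depends, up to logarithms, only on the accuracy and the horizon.

This separation matters most in large problems, where recruiting a number of sources proportional to the model size is unrealistic. The tabular algorithm does not extend to such problems, because it needs visits to every relevant state–action pair. Keeping one trajectory per source reduces the problem to ordinary offline RL, but then every sample costs a source. Shi et al. left open function approximation, better aggregation of sources, and unknown source identities. All three bear on one question:

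> *When states are too numerous to be revisited, can samples still do the work of sources?*

**Challenges.** First, a few sources may supply most of the data in some region, so pooling does not average out their perturbations. Visit counts cannot correct this, and the occupancy distributions are too complex to estimate. Second, the perturbation within a source can be arbitrarily correlated across states. A union bound over $e^D$ hypotheses therefore gives error $\sqrt{D/m}$ from $m$ sources, however large each dataset is. Third, pessimism compares many candidate value functions, and some of them may fit the few successor states that the sources reveal.

*Table 1. Requirements for an $\varepsilon$-optimal policy, for fixed horizon and up to logarithms. Each relevant state–action pair is covered by $m$ sources, and each source supplies $K$ trajectories.*

| Setting | Samples $mK$ | Sources $m$ |
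|---|---|---|
| Tabular with $S$ states (Shi et al., 2023) | $CS/\varepsilon^2$ | $1/\varepsilon^2$ |
| General class, all-policy coverage (Theorems 3.1, 5.1) | $CD/\varepsilon^2$ | $1/\varepsilon^2$ |
| General class, single-policy coverage (Theorems 3.1, 5.2) | $CD/\varepsilon^2$ | $1/\varepsilon^2+D/\varepsilon$ |
| General class, identities hidden (Theorem 6.1) | $CD/\varepsilon^2$ | $CD/\varepsilon^2$ |

**Contributions.**

- We prove a trimming theorem (Theorem 4.1) that separates sample uncertainty from source uncertainty for an arbitrary finite class.
- Under all-policy coverage, the required number of sources is free of $C$ and $D$ up to logarithms. This also holds for Bellman-complete value classes, including linear MDPs.
- Under single-policy coverage, an additional $D/\varepsilon$ sources are necessary and sufficient. The tabular separation thus fails in general, and the two coverage conditions have different source complexities.
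- Without source identities, additional trajectories from the same sources do not improve the minimax rate.

**Related Works.** The closest work is Shi et al. (2023), whose task–source relationship we adopt. Woo et al. (2024) study collective coverage when all datasets come from one tabular MDP. Xu et al. (2026) study multiple sources with a group-robust objective. For data drawn from the target itself, function approximation is treated under all-policy coverage by Munos and Szepesvári (2008) and Chen and Jiang (2019), and under single-policy coverage by Xie et al. (2021) and Uehara and Sun (2022). Our two algorithms follow their fitted-iteration and pessimism templates.

Amortila et al. (2024) showed that restricting regression to disagreement regions prevents coverage from amplifying pointwise misspecification. Lemma C.3 uses their idea. It does not suffice here, since pooled perturbations need not be pointwise small. The trimming proof builds on specialist experts (Freund et al., 1997), experts indexed by their correction times (Ben-David et al., 2009), entropy bounds on multiplicative updates (Hardt and Rothblum, 2010), and the level-one inequality (Chang, 2002; Impagliazzo et al., 2014). Our single-policy lower bound resembles the problem of certifying a predictor from unlabeled test points (Goldwasser et al., 2020; Klivans et al., 2024), with each source supplying one test point per action.

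## 2. Problem Formulation

### 2.1 Preliminaries of Episodic MDPs

An MDP $\mathcal M=(H,\mathcal S,\mathcal A,\mathbb P,r)$ has horizon $H$, transition kernels $\mathbb P_h$ and mean rewards $r_h\in[0,1]$. The set $\mathcal X=\mathcal S\times\mathcal A$ is finite, but its size appears in none of our bounds. For $x\in\mathcal X$, write
$$(\mathbb P_hV)(x)=\mathbb E_{s'\sim\mathbb P_h(\cdot|x)}V(s'),\qquad \mathbb B_hV=r_h+\mathbb P_hV.$$
A Markov policy $\pi$ has value functions $V_h^\pi,Q_h^\pi$. From a known initial distribution $\xi$, it has state–action occupancies $d_h^\pi$ and return $J(\pi)$.

### 2.2 Learning Goal

The goal is to make $\mathrm{Gap}(\hat\pi)=J(\pi^*)-J(\hat\pi)$ small on the target MDP. Fix $D\ge2$.

**Assumption 2.1 (Model class).** The target is a member $\mathcal M_{\theta^*}$ of a known family $\{\mathcal M_\theta:\theta\in\Theta\}$ with $\ln|\Theta|\le D$. Each model has a designated deterministic policy $\pi_\theta$ that is optimal at every state and step, and $\pi^*=\pi_{\theta^*}$.

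The all-policy upper bound also holds under the following alternative, where $L$ is the total number of sources.

**Assumption 2.2 (Bellman completeness).** There are known classes $\mathcal F_h$ of functions $\mathcal X\to[0,H-h+1]$, with $\ln|\mathcal F_h|\le D$ and $\mathcal F_{H+1}=\{0\}$. For every $f\in\mathcal F_{h+1}$, some member of $\mathcal F_h$ is within $L^{-1/2}$ of $\mathbb B_h\max_af(\cdot,a)$ in the supremum norm.

A $p$-dimensional linear MDP (Jin et al., 2020) satisfies Assumption 2.2 with $D=O(p\log(2pHL))$, by taking a net of clipped linear functions.

### 2.3 Data Sources and the Task–Source Relationship

**Assumption 2.3 (Task–source relationship).** Source $l\in[L]$ is an MDP with random parameters $(r_{h,l},\mathbb P_{h,l})$. These pairs are independent across $(h,l)$, and each has expectation $(r_h,\mathbb P_h)$.

Dependence across state–action pairs is unrestricted. Assumptions 2.1 and 2.2 constrain only the target.

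### 2.4 Collections of Datasets

Given its parameters, source $l$ supplies $K$ independent trajectories under a fixed, unknown initial distribution and Markov behavior policy. An observed reward is either $r_{h,l}(x)$ or a fresh Bernoulli variable with that mean. Except in Section 6, each trajectory carries its source label.

Let $\mu_{h,l}$ be the occupancy of source $l$ at step $h$. Let $\mu_h^{(m)}(x)$ be the $m$-th largest of $\mu_{h,1}(x),\dots,\mu_{h,L}(x)$. With $0/0=0$, define
$$C_m(\pi)=\max_h\sum_x\frac{d_h^\pi(x)^2}{\mu_h^{(m)}(x)},\qquad C_m^*=C_m(\pi^*),\qquad C_m^{\rm all}=\sup_\pi C_m(\pi).$$
Coverage is collective: the $m$ sources may change with $(h,x)$, and no single source has to cover a policy.

Shi et al. assume that at least $L^\dagger$ sources cover each pair visited by $\pi^*$, and they bound the average density ratio over these sources by $C^\dagger$. For the unclipped version of their ratio, Markov's inequality gives $C^*_{\lceil L^\dagger/2\rceil}\le2C^\dagger$.

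**Miscellaneous.** The letter $c$ denotes positive absolute constants that may change between occurrences. For a failure probability $\delta\in(0,1)$ and a large absolute constant $c_0$, set
$$\Lambda=\lceil c_0\log_2(2HLK/\delta)\rceil,\qquad \bar D=2\lceil D\rceil+2\Lambda.$$
The notation $\tilde O$ hides only absolute constants and powers of $\Lambda$.

## 3. Lower Bound Analysis

**Theorem 3.1.** Let $H\ge2$, $m,K\ge1$ and $C,D\ge2$. In each case below, there is a family of instances satisfying Assumptions 2.1 and 2.3, with $L\le2m$, for which the stated bound holds.

(a) With $C_m^{\rm all}\le C$ almost surely,
$$\inf_{\hat\pi}\sup\mathbb E\,\mathrm{Gap}(\hat\pi)\ge c\min\Big\{1,\ \sqrt{\frac{CD}{mK}}+\frac1{\sqrt m}\Big\}.$$

(b) With $C_m^*\le C$ almost surely,
$$\inf_{\hat\pi}\sup\mathbb E\,\mathrm{Gap}(\hat\pi)\ge c\min\Big\{1,\ \sqrt{\frac{CD}{mK}}+\frac1{\sqrt m}+\frac{D}{m\log(2mK)}\Big\}.$$

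Part (a) follows from standard testing arguments, as in Shi et al. The new term is the last one in part (b), and it appears already for $H=2$, two actions and $C=2$.

In that construction, one action occasionally leads to a small bad set on which no informative reward is observed. Each source reveals just one successor of each action, however often the action is tried. The bad set is chosen so that about $D/\log(2mK)$ random points from it still look uniform.

## 4. The Trimming Algorithms

### 4.1 Constructing Trimmed Datasets

Consider a sequence $(x_i,l_i)\in\mathcal X\times[L]$. A *trimming rule with budget $M$* sees the earlier pairs and $x_i$, and then names a set $Z_i$ of at most $M$ sources. Sample $i$ is retained if $l_i\notin Z_i$. The rule never sees rewards or successor states. Let $R$ be the set of retained indices. For $G\subseteq\mathcal X$, put
$$R(G)=\{i\in R:x_i\in G\},\qquad N(G)=|R(G)|.$$

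**Theorem 4.1 (Trimming).** Let $\mathcal G\ni\emptyset$ be a family of subsets of $\mathcal X$ with $\ln|\mathcal G|+\Lambda\le\bar D$. Let $n,L\le2^\Lambda$ and $M\ge1$. There is a deterministic trimming rule with budget $M$ that has the following properties on **every** sequence of length at most $n$.

(a) For every $G\in\mathcal G$, any $\bar D$ or fewer sources together supply at most $2\bar DN(G)/M+c\bar D\Lambda$ indices of $R(G)$.

(b) Let $\zeta_i\in[-1,1]$ be mean-zero random variables whose blocks $(\zeta_i)_{i:l_i=l}$ are independent across $l$. With probability at least $1-2(\Lambda+1)n2^{-\Lambda}$,
$$\Big|\sum_{i\in R(G)}\zeta_i\Big|\le c\Lambda\Big(\sqrt{\bar DN(G)}+\frac{N(G)}{\sqrt M}\Big)\qquad\text{for all }G\in\mathcal G.$$

In (b), the class size enters only the term that independent samples would also produce. The budget protects coverage: $Z_i$ is chosen before $l_i$ is revealed, so a region covered by many more than $M$ sources keeps enough data.

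We apply the rule to one stream per step, using a parameter $g\in\{1,H\}$. If $g=1$, every source is *eligible* at every step. If $g=H$, each source is eligible at one step, chosen independently and uniformly.

At step $h$, draw $n=\lfloor LK/2\rfloor$ labels independently and uniformly from $[L]$. Skip a draw if its source is ineligible or has already been drawn $K$ times at this step. Otherwise, append the step-$h$ transition $(x_i,r_i,s_i')$ of that source's next trajectory.

Given a family $\mathcal G_h$, trim this stream separately for each budget $M\in[L]$. This gives $R_{h,M}(G)$ and $N_{h,M}(G)$. We omit the subscripts when they are clear.

### 4.2 Considering Two Types of Uncertainties

For a large absolute constant $c_1$, define
$$\Gamma(G)=c_1H\Lambda\Big(\sqrt{\bar DN(G)}+\frac{N(G)}{\sqrt M}\Big).$$
Its two parts account for samples and sources, like the two parts of the tabular penalty of Shi et al. The *level sets* of a function $\Delta$ on $\mathcal X$ are $\{\Delta>H2^{-j}\}$ for $j\in[\Lambda]$.

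**Algorithm 1 (TrimFQI).** Use $g=H$ and set $\hat V_{H+1}=0$. For $h=H,\dots,1$:

1. Under Assumption 2.1, set $\mathcal F_h=\{\mathbb B_h^\theta\hat V_{h+1}:\theta\in\Theta\}$. Under Assumption 2.2, use the given class.
2. Let $\mathcal G_h$ consist of $\emptyset$ and the level sets of all $f-f'$ with $f,f'\in\mathcal F_h$. Trim the stream.
3. Choose $\hat f_h\in\mathcal F_h$ such that, for all $M\in[L]$ and $G\in\mathcal G_h$,
$$\Big|\sum_{i\in R_{h,M}(G)}\big[r_i+\hat V_{h+1}(s_i')-\hat f_h(x_i)\big]\Big|\le2\Gamma(G).\tag{1}$$
If there is no such function, choose arbitrarily.
4. Let $\hat\pi_h$ be greedy for $\hat f_h$, and set $\hat V_h=\max_a\hat f_h(\cdot,a)$.

### 4.3 Pessimism under Single-Policy Coverage

Estimating every policy's value to additive accuracy would bring back the error $\sqrt{D/m}$. We instead control the nonnegative regret $V^*-V^\pi$ to multiplicative accuracy. Set
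$$\eta=\frac1{2H},\qquad \alpha_h=(1-\eta)^{H+1-h},\qquad \Gamma^+(G)=\Gamma(G)+\frac{c_1H^2\bar DN(G)}{M}.$$
Note that $\alpha_1\ge1/2$. For $\theta\in\Theta$ and $\pi\in\Pi=\{\pi_\theta:\theta\in\Theta\}$, define
$$f_h^{\theta,\pi}=\alpha_hQ_h^{\pi,\theta}+(1-\alpha_h)Q_h^{*,\theta},\qquad v_h^{\theta,\pi}(s)=f_h^{\theta,\pi}(s,\pi_h(s)).$$
For two models $\theta,\theta'$, define
$$U_h^{\theta,\theta'}=\big(V_h^{*,\theta}-v_h^{\theta',\pi_\theta}\big)_+,\qquad \Delta_h^{\theta,\theta'}=Q_h^{*,\theta}-f_h^{\theta',\pi_\theta}-(1+\eta)\mathbb P_h^\theta U_{h+1}^{\theta,\theta'}.$$
All value functions vanish at step $H+1$.

**Algorithm 2 (TrimPess).** Use $g=1$.

1. Let $\mathcal G_h$ consist of $\emptyset$ and the level sets of all $\Delta_h^{\theta,\theta'}$. Trim each stream.
2. Accept the pair $(\theta,\pi)$ if, for all $h$, $M\in[L]$ and $G\in\mathcal G_h$,
$$\sum_{i\in R_{h,M}(G)}\big[r_i+v_{h+1}^{\theta,\pi}(s_i')-f_h^{\theta,\pi}(x_i)\big]\le2\Gamma^+(G).\tag{2}$$
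3. Let $\underline J(\pi)$ be the minimum of $\mathbb E_\xi v_1^{\theta,\pi}$ over $\theta$ with $(\theta,\pi)$ accepted, or $0$ if there is none. Output $\hat\pi\in\arg\max_{\pi\in\Pi}\underline J(\pi)$.

In both algorithms $|\mathcal G_h|\le\Lambda e^{2D}+1$, so Theorem 4.1 applies. Neither algorithm needs to know $m$ or a coverage coefficient.

## 5. Performance Analysis

**Theorem 5.1 (TrimFQI).** Suppose Assumption 2.3 holds, together with Assumption 2.1 or 2.2. With probability at least $1-\delta$, for every $m\in[L]$,
$$\mathrm{Gap}(\hat\pi)=\tilde O\Big(\sqrt{\frac{H^5C_m^{\rm all}D}{mK}}+\sqrt{\frac{H^5}{m}}\Big).$$

**Theorem 5.2 (TrimPess).** Suppose Assumptions 2.1 and 2.3 hold. With probability at least $1-\delta$, for every $m\in[L]$,
$$\mathrm{Gap}(\hat\pi)=\tilde O\Big(\sqrt{\frac{H^4C_m^*D}{mK}}+\sqrt{\frac{H^4}{m}}+\frac{H^3D}{m}\Big).$$

Both theorems hold for every $K\ge1$. When the coverage coefficient is bounded almost surely, taking $\delta=1/(2L)$ gives the same bounds in expectation. They then match Theorem 3.1 term by term, up to logarithms and powers of $H$.

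The first two terms of Theorem 5.2 have the form of the tabular bound of Shi et al., with $D$ in place of $S$. The third term is the unavoidable cost of generalizing under partial coverage. For fixed $H$, it changes the source requirement only when $D>1/\varepsilon$, up to logarithms.

## 6. Extension to Unknown Source Identities

Suppose the learner receives only the unordered collection of all $LK$ trajectories. Shi et al. suggested clustering such data before learning. In the worst case, no method improves on keeping about one trajectory per source.

**Theorem 6.1.** Suppose identities are hidden and Assumptions 2.1 and 2.3 hold.

(a) For all $H,m,K\ge1$ and $C,D\ge2$, there is a family of instances with $L\le35m$ and $C_m^{\rm all}\le C$ on which
$$\inf_{\hat\pi}\sup\mathbb E\,\mathrm{Gap}(\hat\pi)\ge c\min\{1,\sqrt{CD/m}\}.$$

(b) Some learner achieves $\mathrm{Gap}(\hat\pi)=\tilde O\big(\sqrt{H^4C_m^*D/m}\big)$ for every $m\in[L]$, with probability at least $1-\delta$.

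Under all-policy coverage, source labels therefore reduce the required number of sources by a factor of order $CD$, up to logarithms and powers of $H$.

## 7. Discussions

**Scope of the rates.** We do not determine the optimal powers of $H$. The single-policy upper bound uses a model class, and we do not know whether it holds under value-based completeness alone. Coverage is measured by density ratios, so the results do not address feature-based coverage.

**Computation.** The results are statistical. The trimming rule is explicit and finite, but it maintains exponentially many forecasters. Finding an efficient version remains open.

## 8. Conclusions

Under general function approximation, samples can absorb the whole cost of model complexity and coverage, provided all policies are covered and source labels are known. Weakening coverage to a single policy costs an additional $D/\varepsilon$ sources. Removing the labels makes the source complexity as large as the sample complexity.

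## Appendix A. Proof of Theorem 3.1

It suffices to prove each term separately and use the family giving the largest one. All constructions have actions $\{0,1\}$. To reach horizon $H$, append a zero-reward absorbing state where every source acts uniformly. The added steps have coverage coefficient at most $2$.

### A.1 The first two terms

Consider a one-step problem with $k$ equally likely states and $\Theta=\{\pm1\}^k$. Action $0$ pays $1/2$. At state $s$, action $1$ has mean $1/2+\theta_s\varepsilon$, where $\varepsilon\le1/8$.

A wrong action at one state costs $\varepsilon/k$. Suppose that flipping any one coordinate of $\theta$ changes the law of the data by at most $1/2$ in total variation. Then each coordinate is misidentified with probability at least $1/4$ under the uniform prior, so
$$\sup_\theta\mathbb E\,\mathrm{Gap}(\hat\pi)\ge\varepsilon/4.\tag{3}$$

For the first term, take $k=\lfloor D\rfloor$ and $m$ unperturbed sources, with Bernoulli rewards for action $1$. Each source starts uniformly and plays action $1$ with probability $1/C$, so $C_m^{\rm all}\le C$. Neighboring models have KL divergence at most $c\varepsilon^2mK/(Ck)$. Hence (3) applies with $\varepsilon=c\min\{1,\sqrt{Ck/(mK)}\}$.

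For the second term, take $k=1$ and $m$ sources that act uniformly. Each source draws its reward for action $1$ once from $\mathrm{Bernoulli}(1/2+\theta\varepsilon)$. The data depend on $\theta$ only through these $m$ bits, so the divergence is at most $cm\varepsilon^2$. Hence (3) applies with $\varepsilon=c/\sqrt m$.

### A.2 Construction of hard instances for the third term

Choose a prime $q\in[16m(m+K),32m(m+K)]$ and set $k=\lfloor(D-\ln2)/\ln q\rfloor$. If $k=0$, the third term is $O(1/m)$ and is dominated by the second. Otherwise $k\ge cD/\log(2mK)$. Put $\varepsilon=\min\{1,k/(8m)\}$.

**Targets.** A model is a pair $(\phi,p)$, where $\phi\in\{0,1\}$ and $p$ is a polynomial of degree below $k$ over $\mathbb F_q$. Thus $|\Theta|=2q^k\le e^D$. Let $G_p\subset\mathbb F_q^2$ be the graph of $p$.

Step 1 has states $s_0,s_1$ and zero rewards. The target starts at $s_0$.

- From $(s_0,\phi)$, and from $s_1$ under either action, the successor is uniform on $\mathbb F_q^2$.
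- From $(s_0,1-\phi)$, the successor is uniform on $G_p$ with probability $\varepsilon$, and uniform on $\mathbb F_q^2$ otherwise.

At step 2 in state $z$, action $1$ pays $\mathbf 1\{z\notin G_p\}$ and action $0$ pays $0$. Choosing $1-\phi$ at $s_0$ costs at least $\varepsilon(1-1/q)\ge\varepsilon/2$.

**Sources.** Each source replaces the two transition rows at $s_0$ by point masses at independent draws from those rows. This satisfies Assumption 2.3.

The first $m$ sources start at $s_0$, act uniformly there, and play action $0$ at step 2. The other $m$ start at $s_1$ and always act uniformly. The first group covers step 1 of $\pi^*$ and the second covers step 2, so $C_m^*\le2$.

### A.3 Establishing the lower bound

Fix $\phi$ and draw $p$ uniformly. We compare the data with a null experiment in which the $2m$ successors chosen by the first group are independent and uniform, and action $1$ at step 2 always pays $1$.

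The second group visits $G_p$ with probability at most $mK/q$. Replacing its rewards by the null rewards therefore changes the law by at most $mK/q$. After this replacement, $p$ affects only those successors in the first group that were drawn from the $G_p$ component.

By Markov's inequality, there are more than $k$ such successors with probability at most $m\varepsilon/k\le1/8$. Their first coordinates are independent and uniform, and two of them coincide with probability at most $m^2/q$. Outside these events their second coordinates are independent and uniform, because a random polynomial takes independent uniform values at any $k$ or fewer distinct points.

The total variation distance to the null is therefore at most $1/8+m(m+K)/q\le3/16$. The two mixtures, for $\phi=0$ and $\phi=1$, are within $3/8$ of each other. Every learner thus chooses the wrong first action with average probability at least $5/16$, and its average gap is at least $5\varepsilon/32$. ∎

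## Appendix B. Details of Trimming and Proof of Theorem 4.1

### B.1 The trimming procedure

Assume $\mathcal G\ne\{\emptyset\}$. A *forecaster* $e$ sees the earlier pairs and $x_i$, and outputs a list $T_{e,i}\subseteq[L]$. We use two families.

**Set forecasters.** For each $G\in\mathcal G$ and each $T\subseteq[L]$ with $|T|\le\bar D$, one forecaster lists $T$ when $x_i\in G$ and lists nothing otherwise. These forecasters have equal initial weights summing to $1$.

**Advised forecasters.** Each is specified by a scale $\kappa\in\{2^{-1},\dots,2^{-\Lambda}\}$, a set of *advised rounds* in $[n]$, and one symbol for each advised round,
$$(\varsigma,u)\in\{\pm1\}\times\{\pm2^{-1},\dots,\pm2^{-\Lambda-7}\}.$$

The forecaster maintains a distribution $q(\cdot|\sigma)$ on $\mathcal G$ for each $\sigma\in\{\pm1\}^L$. Initially, $\emptyset$ has mass $1-2^{-\Lambda}$ and the other sets share the rest equally. At round $i$, with $\sigma$ uniform and $G\sim q(\cdot|\sigma)$, let
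$$\tilde p_l^\pm=\Pr(x_i\in G,\ \sigma_l=\pm1).$$

- In an unadvised round, it lists $\{l:|\sqrt{\tilde p_l^+}-\sqrt{\tilde p_l^-}|\ge\sqrt\kappa/2\}$ and leaves $q$ unchanged.
- In an advised round, it lists nothing. After seeing $l_i$, it multiplies $q(G|\sigma)$ by $e^u$ whenever $x_i\in G$ and $\sigma_{l_i}=\varsigma$. It then renormalizes for each $\sigma$.

A forecaster with $t$ advised rounds has initial weight $(4n(\Lambda+7))^{-t}$. At each scale these weights sum to $(1+1/n)^n\le3$. The total initial weight of both families is therefore $W\le3\Lambda+1$.

**The rule.** Given the current weights $w_e$, put $w_e'=w_e/(1+|T_{e,i}|/M)$ and
$$Z_i=\Big\{l:\sum_{e:\,l\in T_{e,i}}w_e'>\frac1M\sum_ew_e'|T_{e,i}|\Big\}.$$
If $l_i\in Z_i$, leave the weights unchanged. Otherwise set $w_e\leftarrow w_e'(1+\mathbf 1\{l_i\in T_{e,i}\})$.

### B.2 Core lemmas

**Lemma B.1.** The rule has budget $M$. A forecaster with initial weight $w_e^0$ satisfies
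$$\sum_{i\in R}\mathbf 1\{l_i\in T_{e,i}\}\le\frac2M\sum_{i\in R}|T_{e,i}|+2\ln\frac W{w_e^0}.$$

*Proof.* Summing the left side of the condition defining $Z_i$ over all $l$ gives $\sum_ew_e'|T_{e,i}|$. Hence $|Z_i|\le M$.

After a retained round, the total weight is at most $\sum_ew_e'(1+|T_{e,i}|/M)=\sum_ew_e$, so it never exceeds $W$. If forecaster $e$ lists $l_i$ in $k$ retained rounds, its final weight is at least $w_e^02^k\exp(-\sum_{i\in R}|T_{e,i}|/M)$. Take logarithms and use $1/\ln2\le2$. ∎

**Lemma B.2 (Level-one inequality).** Let $\varphi:\{\pm1\}^L\to[0,1]$ have mean $b>0$ under uniform $\sigma$. Then $\sum_l(\mathbb E\,\sigma_l\varphi)^2\le2b^2\ln(1/b)$.

*Proof (Impagliazzo et al., 2014).* The law with density $\varphi/b$ has KL divergence at most $\ln(1/b)$ from uniform. This is at least the sum of the divergences of its marginals. By Pinsker's inequality, the $l$-th of these is at least $(\mathbb E\,\sigma_l\varphi)^2/(2b^2)$. ∎

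The next lemma bounds how well a test set, chosen after seeing one random sign per source, can align with the signs of the retained samples.

**Lemma B.3.** Let $\sigma\mapsto G_\sigma\in\mathcal G$ be any map, possibly depending on the whole sequence. For uniform $\sigma$, define
$$p_0=\Pr(G_\sigma\ne\emptyset),\qquad p_i^\pm=\Pr(x_i\in G_\sigma,\ \sigma_{l_i}=\pm1),$$
$$b_i=p_i^++p_i^-,\qquad I_i=\Big(\sqrt{p_i^+}-\sqrt{p_i^-}\Big)^2.$$
Then, for an absolute constant $c_2$,
$$\sum_{i\in R}I_i\le c_2\Lambda^2\Big(\frac1M\sum_{i\in R}b_i+\bar Dp_0+n2^{-\Lambda}\Big).$$

*Proof.* Fix a scale $\kappa$. We choose the advice of a forecaster recursively. This choice may use the whole sequence, because Lemma B.1 holds for all forecasters at once. Advise round $i$ exactly when, for some sign $\varsigma$,
$$\Big|\sqrt{p_i^\varsigma}-\sqrt{\tilde p_{l_i}^\varsigma}\Big|>\sqrt\kappa/8.\tag{4}$$

**Step 1: few rounds are advised.** Let $\Psi=\mathbb E_\sigma[-\ln q(G_\sigma|\sigma)]\ge0$. Its initial value satisfies $\Psi_0\le\bar Dp_0+2^{1-\Lambda}$.

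In an advised round, choose $\varsigma$ satisfying (4). Call the two probabilities $p$ and $\tilde p$, and put $v=(p-\tilde p)/(2(p+\tilde p))$. Since $p,\tilde p\le1/2$,
$$\tfrac12\ge|v|\ge\tfrac12(\sqrt p-\sqrt{\tilde p})^2>\kappa/128.$$
Some allowed $u$ therefore has the sign of $v$ and satisfies $|v|/2\le|u|\le|v|$. Use the symbol $(\varsigma,u)$.

Apply $\ln y\le y-1$ to the normalizing constants, and use $e^u-1\le u+u^2$ and $|u|\tilde p\le|p-\tilde p|/2$. The decrease in $\Psi$ is at least
$$up-(e^u-1)\tilde p\ \ge\ \frac{|u||p-\tilde p|}2\ \ge\ \frac{(p-\tilde p)^2}{8(p+\tilde p)}\ \ge\ \frac{(\sqrt p-\sqrt{\tilde p})^2}8\ \ge\ \frac\kappa{512}.$$
Thus the number $t$ of advised rounds satisfies $\kappa t\le512\Psi_0$.

**Step 2: the lists are correct.** Suppose round $i$ is unadvised and $I_i\ge\kappa$. Since (4) fails for both signs,
$$\Big|\sqrt{\tilde p_{l_i}^+}-\sqrt{\tilde p_{l_i}^-}\Big|\ge3\sqrt\kappa/4.$$
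Hence $l_i$ is listed.

**Step 3: the lists are short.** Suppose the list $T_i$ is nonempty, so that round $i$ is unadvised. Put $\tilde b=\tilde p_l^++\tilde p_l^-$, which does not depend on $l$. A nonempty list forces $\tilde b\ge\kappa/4$. Since (4) fails, the triangle inequality in $\mathbb R^2$ gives
$$\big|\sqrt{b_i}-\sqrt{\tilde b}\big|\le\sqrt\kappa/4\le\sqrt{\tilde b}/2.$$
Hence $\tilde b\le4b_i$. Apply Lemma B.2 to $\varphi(\sigma)=q(\{G:x_i\in G\}|\sigma)$ to get
$$\frac\kappa4|T_i|\le\sum_l\frac{(\tilde p_l^+-\tilde p_l^-)^2}{\tilde b}\le2\tilde b\ln\frac1{\tilde b}\le8b_i\ln\frac4\kappa.$$
So $\kappa|T_i|\le c\Lambda b_i$ in every round.

**Step 4: summing over scales.** This forecaster has $\ln(W/w_e^0)\le c\Lambda(1+t)$. Lemma B.1 and Steps 1–3 yield
$$\kappa\,|\{i\in R:I_i\ge\kappa\}|\le c\Lambda\Big(\frac1M\sum_{i\in R}b_i+\Psi_0+\kappa\Big).$$
Since $I_i\le b_i\le p_0$, the left side vanishes for $\kappa>p_0$. We may therefore replace $\kappa$ on the right by $p_0$. Finally,
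$$I_i\le2^{-\Lambda}+\sum_\kappa2\kappa\mathbf 1\{I_i\ge\kappa\},$$
and there are $\Lambda$ scales. Summing over $i\in R$ proves the lemma. ∎

### B.3 Main proof

Part (a) is Lemma B.1 applied to the set forecasters, of which there are at most $|\mathcal G|(L+1)^{\bar D}$.

For part (b), fix $\lambda>0$ and define
$$\mathrm{pen}(G)=\lambda N(G)+\frac{c_2\Lambda^2}\lambda\Big(\frac{N(G)}M+\bar D\,\mathbf 1\{G\ne\emptyset\}\Big).$$
For any fixed $y\in[-1,1]^R$, let $G_\sigma$ maximize $\sum_{i\in R(G)}\sigma_{l_i}y_i-\mathrm{pen}(G)$. In the notation of Lemma B.3,
$$\mathbb E_\sigma\sum_{i\in R(G_\sigma)}\sigma_{l_i}y_i\le\sum_{i\in R}|p_i^+-p_i^-|\le\sum_{i\in R}\sqrt{2b_iI_i}\le\lambda\sum_{i\in R}b_i+\frac1{2\lambda}\sum_{i\in R}I_i.$$
Since $\mathbb E_\sigma N(G_\sigma)=\sum_{i\in R}b_i$, Lemma B.3 gives
$$\mathbb E_\sigma\max_G\Big[\sum_{i\in R(G)}\sigma_{l_i}y_i-\mathrm{pen}(G)\Big]\le\frac{c_2\Lambda^2}\lambda\,n2^{-\Lambda}.\tag{5}$$

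Now let $Y=\max_G[\sum_{i\in R(G)}\zeta_i-2\,\mathrm{pen}(G)]$. Then $Y\ge0$, because $\emptyset\in\mathcal G$. Let $\zeta'$ be an independent copy of $\zeta$. By Jensen's inequality, replacing $\zeta$ by $\zeta-\zeta'$ does not decrease $\mathbb EY$.

The blocks of $\zeta-\zeta'$ are independent and symmetric, so multiplying block $l$ by $\sigma_l$ preserves their joint law. Applying (5) with $y=(\zeta-\zeta')/2$ gives $\mathbb EY\le2c_2\Lambda^2n2^{-\Lambda}/\lambda$. By Markov's inequality, with probability at least $1-n2^{-\Lambda}$,
$$\sum_{i\in R(G)}\zeta_i\le2\lambda N(G)+\frac{2c_2\Lambda^2}\lambda\Big(\frac{N(G)}M+\bar D+1\Big)\qquad\text{for all }G\in\mathcal G.\tag{6}$$

Take a union bound over $\pm\zeta$ and $\lambda\in\{1,2^{-1},\dots,2^{-\Lambda}\}$. For $N(G)\ge1$, put
$$\lambda^*=\Lambda\sqrt{1/M+\bar D/N(G)}\ge2^{-\Lambda}.$$
If $\lambda^*\le1$, use (6) with a grid value in $[\lambda^*,2\lambda^*]$. Otherwise use $|\zeta_i|\le1$. In both cases $|\sum_{i\in R(G)}\zeta_i|\le c\lambda^*N(G)$, which proves (b). ∎

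## Appendix C. Proofs of Theorems 5.1 and 5.2

### C.1 Core lemmas

For TrimFQI, let $V=\hat V_{h+1}$. For TrimPess, let $V=V^*_{h+1}$ and
$$\mathcal U_{h+1}=\{V_{h+1}^*-V_{h+1}^\pi:\pi\in\Pi\}\cup\{U_{h+1}^{\theta^*,\theta}:\theta\in\Theta\}.$$
The members of $\mathcal U_{h+1}$ take values in $[0,H]$, and there are at most $2e^D$ of them.

**Lemma C.1 (Concentration).** Fix $h$ and $M$. With probability at least $1-2(\Lambda+1)n2^{-\Lambda}-2e^{-\Lambda}$, every $G\in\mathcal G_h$ satisfies
$$\Big|\sum_{i\in R(G)}\big[r_i+V(s_i')-\mathbb B_hV(x_i)\big]\Big|\le\Gamma(G).\tag{7}$$
For TrimPess, on the same event, every $G\in\mathcal G_h$ and $U\in\mathcal U_{h+1}$ also satisfy
$$\Big|\sum_{i\in R(G)}\big[U(s_i')-\mathbb P_hU(x_i)\big]\Big|\le\eta\sum_{i\in R(G)}\mathbb P_hU(x_i)+\Gamma^+(G).\tag{8}$$

*Proof.* Condition on the eligibility assignment, all label draws, and everything about the ineligible sources. For each eligible source, condition also on its parameters before step $h$ and its trajectories up to the step-$h$ state–action pair. This fixes $V$, $\mathcal G_h$, the sequence $(x_i,l_i)$ and $R$. In TrimFQI, $V$ is fixed because it uses only sources assigned to later steps.

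By Assumption 2.3, the step-$h$ parameters of the eligible sources remain independent, with the target as their mean. The summands in (7) and (8) therefore have mean zero, lie in $[-H,H]$, and form independent blocks across sources. Theorem 4.1(b) gives (7).

For (8), fix $G$ and $U$, and write $N=N(G)$. Set aside the $\min\{\bar D,L\}$ sources that contribute most to $R(G)$, and let $\tau$ be their total count. Theorem 4.1(a) gives
$$\tau\le\min\{N,\tau_1+\tau_2\},\qquad \tau_1=2\bar DN/M,\qquad \tau_2=c\bar D\Lambda.$$
These sources contribute at most $H\tau$ to the deviation.

Every other source has at most $\tau/\bar D$ indices. Their total $Y=\sum U(s_i')$ is thus a sum of independent variables in $[0,H\tau/\bar D]$, with variance at most $(H\tau/\bar D)\mathbb EY$. By Bernstein's inequality, with probability at least $1-2e^{-3\bar D}$,
$$|Y-\mathbb EY|\le\sqrt{6H\tau\,\mathbb EY}+2H\tau.$$
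By the AM–GM inequality and $\mathbb EY\le HN$,
$$\sqrt{6H\tau\,\mathbb EY}\le\eta\,\mathbb EY+3H^2\tau_1+H\sqrt{6\tau_2N}.$$
Also $\tau\le\tau_1+\sqrt{\tau_2N}$ and $\mathbb EY\le\sum_{i\in R(G)}\mathbb P_hU(x_i)$. This proves (8) for the pair $(G,U)$ when $c_1$ is large enough. A union bound over at most $e^{2\bar D}$ pairs completes the proof. ∎

**Lemma C.2 (Trimming preserves coverage).** Fix $h$ and $m\in[L]$ with $m\ge16g\Lambda$, and let $M=\lfloor m/(8g)\rfloor$. With probability at least $1-(LK+1)e^{-\Lambda}$,
$$\mu_h^{(m)}(G)\le\frac{cg\,(N_{h,M}(G)+\bar D)}{mK}\qquad\text{for all }G\in\mathcal G_h.\tag{9}$$

*Proof.* Condition on all source parameters. Call a source *good* if it is eligible at step $h$ and is drawn fewer than $K$ times there. By Markov's inequality, each source is good with probability at least $1/(2g)$.

For each $x$, fix $m$ sources with the largest values of $\mu_{h,l}(x)$. Let $\mathcal X_0$ be the set of $x$ for which fewer than $m/(4g)$ of them are good. Multinomial counts are negatively associated (Dubhashi and Ranjan, 1998), and eligibility is independent across sources and of the counts. The Chernoff bound therefore applies and gives
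$$\Pr(x\in\mathcal X_0)\le e^{-m/(16g)}\le e^{-\Lambda}.$$
Since $\mu_h^{(m)}(\mathcal X)\le L/m$, Markov's inequality gives $\mu_h^{(m)}(\mathcal X_0)\le1/(mK)$ with probability at least $1-LKe^{-\Lambda}$.

Next condition on eligibility and, if $g=H$, on the streams of later steps. This fixes $\mathcal G_h$. Reveal the step-$h$ draws and their state–action pairs in order. Let $A(G)$ be the sum, over the $n$ draws, of the conditional probability that the draw yields a retained sample in $G$.

At any draw and any $x\notin\mathcal X_0$, at least $m/(4g)$ of the top $m$ sources would not be skipped. The rule would discard at most $M\le m/(8g)$ of them at $x$. Since $n/L\ge K/3$,
$$A(G)\ge\frac K3\cdot\frac m{8g}\,\mu_h^{(m)}(G\setminus\mathcal X_0).$$

A Bernoulli variable $B$ with mean $p$ satisfies $\mathbb Ee^{-B}\le e^{-p/2}$. Iterating this conditionally gives $\mathbb E\exp(A(G)/2-N(G))\le1$. Thus, with probability at least $1-e^{-\Lambda}$, we have $A(G)\le2(N(G)+\bar D)$ for all $G\in\mathcal G_h$. Combining the three bounds proves (9). ∎

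**Lemma C.3 (From tests to errors).** Suppose (9) holds. Let $\Delta\le H$ be a function whose level sets lie in $\mathcal G_h$. Suppose that, for some $\omega,\omega'\ge0$, each level set $G$ satisfies
$$\sum_{i\in R(G)}\Delta(x_i)\le\omega N(G)+\omega'\sqrt{N(G)}.$$
Then every policy $\pi$ satisfies
$$\mathbb E_{d_h^\pi}\Delta_+\le4\omega+H2^{-\Lambda}+c\Lambda\big(\omega'+H\sqrt{\bar D}\big)\sqrt{\frac{gC_m(\pi)}{mK}}.$$

*Proof.* Let $t_j=H2^{-j}$ and $G_j=\{\Delta>t_j\}$. Then $t_jN(G_j)\le\omega N(G_j)+\omega'\sqrt{N(G_j)}$. For $t_j\ge2\omega$, this gives $t_j\sqrt{N(G_j)}\le2\omega'$. By Cauchy–Schwarz and (9),
$$t_jd_h^\pi(G_j)\le t_j\sqrt{C_m(\pi)\mu_h^{(m)}(G_j)}\le c\big(\omega'+H\sqrt{\bar D}\big)\sqrt{\frac{gC_m(\pi)}{mK}}.$$
Now integrate the pointwise bound $\Delta_+\le4\omega+H2^{-\Lambda}+\sum_{j:\,t_j\ge2\omega}2t_j\mathbf 1_{G_j}$. ∎

### C.2 Main proofs

For large enough $c_0$, Lemmas C.1 and C.2 hold for all $h$, $M$ and admissible $m$ with probability at least $1-\delta$. We work on this event. If $m<16g\Lambda$, both theorems follow from $\mathrm{Gap}\le H$. Otherwise, we apply Lemma C.3 with $M=\lfloor m/(8g)\rfloor\ge m/(16g)$.

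**Proof of Theorem 5.1.**

*Step 1: bounding the Bellman errors.* Choose $f_h^\circ\in\mathcal F_h$ within $L^{-1/2}$ of $\mathbb B_h\hat V_{h+1}$. By (7) and $N(G)/\sqrt L\le\Gamma(G)$, this function satisfies (1) for every budget. Hence $\hat f_h$ satisfies (1) too.

Each of $\Delta=\pm(\hat f_h-f_h^\circ)$ therefore has $\sum_{i\in R(G)}\Delta(x_i)\le4\Gamma(G)$ for all $G\in\mathcal G_h$. Put $e_h=\hat f_h-\mathbb B_h\hat V_{h+1}$. Lemma C.3 with $g=H$ gives, for every $\pi$,
$$\mathbb E_{d_h^\pi}|e_h|\le c\Lambda\sqrt{\frac{H^3}m}+c\Lambda^2\sqrt{\frac{H^3C_m^{\rm all}\bar D}{mK}}.$$

*Step 2: bounding the performance difference.* Telescoping gives
$$J(\pi)-\mathbb E_\xi\hat V_1=\sum_h\mathbb E_{d_h^\pi}\big[\mathbb B_h\hat V_{h+1}(s,a)-\hat V_h(s)\big]\le-\sum_h\mathbb E_{d_h^\pi}e_h,$$
with equality for $\pi=\hat\pi$. Thus
$$\mathrm{Gap}(\hat\pi)\le\sum_h\big(\mathbb E_{d_h^{\pi^*}}|e_h|+\mathbb E_{d_h^{\hat\pi}}|e_h|\big),$$
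and Step 1 proves the theorem. ∎

**Proof of Theorem 5.2.** Sums over $i$ below range over $R(G)$.

*Step 1: establishing pessimism.* Fix $\pi\in\Pi$. Write $f=f^{\theta^*,\pi}$, $v=v^{\theta^*,\pi}$ and $U=V_{h+1}^*-V_{h+1}^\pi$. By definition,
$$f_h=Q_h^*-(1-\eta)\alpha_{h+1}\mathbb P_hU,\qquad v_{h+1}\le V_{h+1}^*-\alpha_{h+1}U.$$
For every budget, the left side of (2) is therefore at most
$$\sum_i\big[r_i+V_{h+1}^*(s_i')-Q_h^*(x_i)\big]+\alpha_{h+1}\sum_i\big[(1-\eta)\mathbb P_hU(x_i)-U(s_i')\big].$$
By (7) and (8), this is at most $2\Gamma^+(G)$. So $(\theta^*,\pi)$ is accepted, and
$$\underline J(\pi)\le\mathbb E_\xi v_1\le J(\pi^*)-\alpha_1\mathrm{Gap}(\pi)\le J(\pi^*)-\tfrac12\mathrm{Gap}(\pi).\tag{10}$$

*Step 2: controlling accepted models.* Let $(\theta,\pi^*)$ be any accepted pair. Now write $f=f^{\theta,\pi^*}$, $v=v^{\theta,\pi^*}$, $U_h=U_h^{\theta^*,\theta}$ and $\Delta_h=\Delta_h^{\theta^*,\theta}$. Since $V_{h+1}^*-v_{h+1}\le U_{h+1}$,
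$$\begin{aligned}\sum_i\Delta_h(x_i)\le{}&\sum_i\big[Q_h^*(x_i)-r_i-V_{h+1}^*(s_i')\big]+\sum_i\big[r_i+v_{h+1}(s_i')-f_h(x_i)\big]\\&+\sum_i\big[U_{h+1}(s_i')-(1+\eta)\mathbb P_hU_{h+1}(x_i)\big].\end{aligned}$$
By (7), (2) and (8), the right side is at most $4\Gamma^+(G)$. Lemma C.3 with $g=1$ gives
$$\mathbb E_{d_h^{\pi^*}}(\Delta_h)_+\le\varepsilon_0:=c\Big(\Lambda^2H\sqrt{\frac{C_m^*\bar D}{mK}}+\frac{\Lambda H}{\sqrt m}+\frac{H^2\bar D}m\Big).$$

*Step 3: completing the proof.* For $x=(s,\pi_h^*(s))$, the definition of $\Delta_h$ gives
$$U_h(s)\le(\Delta_h(x))_++(1+\eta)\mathbb P_hU_{h+1}(x).$$
Iterating along $\pi^*$ yields $\mathbb E_\xi U_1\le(1+\eta)^HH\varepsilon_0\le2H\varepsilon_0$. This holds for every accepted $(\theta,\pi^*)$, so $\underline J(\pi^*)\ge J(\pi^*)-2H\varepsilon_0$. Since $\underline J(\hat\pi)\ge\underline J(\pi^*)$, inequality (10) gives $\mathrm{Gap}(\hat\pi)\le4H\varepsilon_0$. ∎

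## Appendix D. Proof of Theorem 6.1

### D.1 Lower bound

**Construction.** Use the one-step class of Appendix A.1 with $k=\min\{m,\lfloor D\rfloor\}$, and set $w=32+\lceil m/(Ck)\rceil$.

There are $m$ *light* sources, which start uniformly and play action $1$ with probability $1/C$. For each state $s$, there are also $w$ *heavy* sources, which always start at $s$ and play action $1$. Then $L=m+kw\le35m$, and the light sources ensure $C_m^{\rm all}\le C$.

Rewards for action $1$ are Bernoulli. Their means are drawn independently for each source and state:

- With probability $1/2$, the mean is uniform on $[0,1]$. Call this type *diffuse*.
- Otherwise, the mean is a bit drawn from $\mathrm{Bernoulli}(1/2+2\theta_s\varepsilon)$.

The expected mean is $1/2+\theta_s\varepsilon$, as required.

**Indistinguishability.** Reveal all types, and all states and actions with their source labels. The law of this information does not depend on $\theta$. Given it, the anonymous data can be generated from the total number of successes of action $1$ at each state. These totals are independent, and flipping $\theta_s$ affects only the one at $s$.

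Write that total as $X+Y^\pm+Z^\pm$ for $\theta_s=\pm1$. The three independent terms come from the diffuse heavy sources, the other heavy sources and the light sources, respectively.

The term $Y^\pm$ is a function of at most $w$ bits. Pinsker's inequality gives $\mathrm{TV}(Y^+,Y^-)\le c\varepsilon\sqrt w$.

Each diffuse heavy source contributes a uniform variable on $\{0,\dots,K\}$. By Hoeffding's inequality, there are at least $w/4$ such sources except with probability $e^{-w/8}\le e^{-4}$. A sum of $j$ independent variables of this kind is unimodal, and its largest atom is at most $c/(K\sqrt j)$ (Mattner and Roos, 2008). For a unimodal integer variable, $\mathrm{TV}(X,X+1)$ equals the largest atom. So, outside the exceptional event,
$$\mathrm{TV}(X,X+1)\le\frac c{K\sqrt w}.$$

Couple the light sources so that $Z^+\ge Z^-$. Averaged over the revealed information,
$$\mathbb E(Z^+-Z^-)=\frac{2\varepsilon mK}{Ck}\le2\varepsilon Kw.$$
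By the triangle inequality, neighboring models are within total variation distance
$$e^{-4}+c\varepsilon\sqrt w+\frac c{K\sqrt w}\cdot2\varepsilon Kw.$$
This is at most $1/2$ when $\varepsilon$ is a small constant multiple of $w^{-1/2}$. Since $w^{-1/2}\ge c\min\{1,\sqrt{CD/m}\}$, inequality (3) proves part (a).

### D.2 Upper bound

Keep each trajectory independently with probability $1/K$. Run Steps 2 and 3 of TrimPess on all kept transitions, using the same families $\mathcal G_h$, no trimming, and $M=\infty$ in the thresholds. No source labels are used.

Except with probability $Le^{-\Lambda}$, each source keeps at most $\Lambda+2$ trajectories. The squared per-source counts in any set $G$ then sum to at most $(\Lambda+2)N(G)$. Condition on the kept indices and as in Lemma C.1. Hoeffding's inequality across sources and a union bound show that all deviations in (7) and (8) are at most $cH\sqrt{\Lambda\bar DN(G)}$, except with probability $ce^{-\Lambda}$ per step.

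Given the source parameters, $N(G)$ is a sum of independent Bernoulli variables with mean $\sum_l\mu_{h,l}(G)\ge m\mu_h^{(m)}(G)$. The exponential bound in Lemma C.2 therefore gives
$$\mu_h^{(m)}(G)\le\frac{2(N(G)+\bar D)}m$$
for all $G\in\mathcal G_h$ and all $m$, except with probability $e^{-\Lambda}$ per step. This is (9) with $g=K=1$.

The proof of Theorem 5.2 now applies with $\omega=0$ in Lemma C.3. It gives
$$\mathrm{Gap}(\hat\pi)\le cH^22^{-\Lambda}+c\Lambda^2H^2\sqrt{C_m^*\bar D/m}.$$
Cauchy–Schwarz and $\mu_h^{(m)}(\mathcal X)\le L/m$ give $C_m^*\ge m/L$, so the second term dominates the first. ∎
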